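# Entropy or Maximum Principle: The Nonlinear Links that Permit Exact Non-Convex Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which distortions of the transmitted vectors leave gradient tracking exact. Let $h:\mathbb R^p\to\mathbb R^p$ be a strongly monotone Lipschitz link map. Gradient tracking through $h$ reaches consensus and stationarity for all smooth non-convex costs, over all switching weight-balanced digraphs, if and only if every nontrivial compact convex set carries a convex entropy or a maximum principle. Neither condition refers to a network, and their necessity requires no rate and no uniformity in the network size. When the criterion holds, convergence is global, and it is exponential under the Polyak–Łojasiewicz inequality. When it fails, some finite network sustains a bounded oscillation that survives small perturbations. For $p\ge3$ the failing maps are open and dense among $C^1$ links. They include odd, sign-preserving maps arbitrarily close to the identity, all of whose linearizations are exact.

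**Index Terms.** Distributed algorithm, non-convex optimization, nonlinear consensus, converse Lyapunov theorem, switching networks.

## 1. Introduction

A network that trains a model or fuses measurements rarely exchanges its vectors faithfully. Amplifiers compress them, limiters rescale them by their norm, and crosstalk mixes their coordinates. Meanwhile the graph changes as agents move and links fail. A designer needs to know which distortions leave an optimization method exact whatever the network does. This paper answers that question for gradient tracking (GT).

*Literature review:* With ideal links, GT over time-varying graphs is well understood [2], [3]. Doostmohammadian, Gabidullina and Rabiee [1] introduced the variant NP-GT, in which every message passes through a map $h:\mathbb R^p\to\mathbb R^p$. They assert exact convergence for odd, sign-preserving, sector-bounded $h$, arguing from the eigenvalues of the system frozen at each instant. Section 5 shows that such information cannot decide the question.

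Consensus under switching is usually proved in one of two ways. The first uses a sum of single-agent functions, such as a quadratic, a storage function or an entropy [4]–[7]. The second uses a convex set that the agents cannot leave [8], [9]. Scalar nonlinearities are treated in [10], and cyclic monotonicity is used for vector agents on undirected graphs in [11]. For nonlinear couplings these works give sufficient conditions. We know of no converse.

Both methods have counterparts for conservation laws, namely convex entropies [12] and invariant regions [13]. There the entropy equations are overdetermined when $p\ge3$ [14], [15].

*Contributions:*

- We prove that these two methods are the only ones. Mere convergence of bounded consensus trajectories on each finite network forces an entropy or a maximum principle on every nontrivial compact convex set (Theorem 1). Neither alternative can be dropped (Section 5.3).
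- If this criterion fails, a finite network oscillates forever, even under small disturbances (Theorem 2).
- If it holds, NP-GT converges from every initial state for all smooth non-convex costs. Hence the criterion characterizes exactness (Theorem 3, the main result).
- For $p\ge3$, exactness fails generically (Theorem 4), and we give an explicit example.

Extracting an entropy from the absence of perpetual cycles is an idea from axiomatic thermodynamics [16], [17]. Lemma 4 also uses a finite form of Blackwell's comparison argument [18]. The new steps turn the lack of a certificate into an oscillation of a finite network, and then make that oscillation robust.

*Paper organization:* Section 2 states the problem. Section 3 gives the dynamics and the criterion. Section 4 proves the characterization, Section 5 gives examples, and Section 6 concludes.

*Notations:* A state is $x=(x_1,\dots,x_n)\in(\mathbb R^p)^n$. Its mean is $\bar x$ and its disagreement is $x^\perp=(x_i-\bar x)_i$. Norms $|\cdot|$ are Euclidean, and $\phi[x]=\sum_i\phi(x_i)$. We write ri, rbd, aff and conv for relative interior, relative boundary, affine hull and convex hull. The subdifferential is $\partial\phi$. For an affine subspace $E$, let $E^n_m=\{x\in E^n:\bar x=m\}$.

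## 2. Optimization Problem Formulation

Node $i$ knows a cost $f_i:\mathbb R^p\to\mathbb R$. The nodes must agree on a stationary point of
$$F(u)=\frac1n\sum_{i=1}^n f_i(u).$$

**Assumption 1.** Each $\nabla f_i$ is $\ell$-Lipschitz, and $F^*=\inf F>-\infty$. No convexity is assumed.

**Assumption 2.** A *network* is a finite set $\Gamma$ of nonnegative $n\times n$ weight matrices. Each is strongly connected and balanced, with $\sum_jw_{ij}=\sum_jw_{ji}\le1$.

A *switching signal* is a piecewise constant $W(t)\in\Gamma$. A *relaxed signal* is a measurable $W(t)\in\operatorname{conv}\Gamma$. Our convergence results hold for all relaxed signals. Our counterexamples use switching signals with positive dwell time.

## 3. The Algorithm over Switching Networks

Put $(\mathcal L_th(x))_i=\sum_jw_{ij}(t)(h(x_i)-h(x_j))$. The Laplacian $\mathcal L_t$ has norm at most $2$, and its outputs have mean zero. NP-GT is
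$$\dot x=-\mathcal L_th(x)-\eta y,\qquad \dot y=-\mathcal L_th(y)+\tfrac{d}{dt}\big(\nabla f_i(x_i)\big)_i. \tag{1}$$
We take $y_i(0)=\nabla f_i(x_i(0))$, so that $\bar y=\frac1n\sum_i\nabla f_i(x_i)$ at all times. The choice $y(0)=0$ in [1] gives this identity only if the initial gradients sum to zero. In the variables $x_i$ and $y_i-\nabla f_i(x_i)$ the system is globally Lipschitz, so solutions exist for all time.

Both equations in (1) have the form of a disturbed consensus flow,
$$\dot x=-\mathcal L_th(x)+d(t). \tag{2}$$
We call a solution of (2) *free* if $d=0$.

**Definition 1.** The map $h$ is *exact* if for every network and every $\ell$ there is $\bar\eta>0$ with the following property. For all $\eta\in(0,\bar\eta)$, all costs satisfying Assumption 1, all switching signals and all $x(0)$, the solution of (1) satisfies $x^\perp\to0$, $y\to0$ and $\nabla F(\bar x)\to0$.

A non-injective map, such as a quantizer or a hard clipper, is never exact: with zero costs, two nodes with the same image never move. We work under the incremental form of the monotonicity and sector conditions.

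**Assumption 3.** For some $0<\kappa\le\bar\kappa$ and all $u,v$,
$$(h(u)-h(v))\cdot(u-v)\ge\kappa|u-v|^2,\qquad |h(u)-h(v)|\le\bar\kappa|u-v|.$$

**Definition 2.** A *barrier* is a closed convex set $R$ such that $\nu\cdot(h(v)-h(u))\le0$ whenever $u,v\in R$ and $\nu$ is an outer normal to $R$ at $u$.

An *entropy* on $R$ is a convex function $\phi:\operatorname{ri}R\to\mathbb R$ for which some proper convex function $\psi$ on $\mathbb R^p$ satisfies
$$\partial\phi(u)\subseteq\partial\psi(h(u))\qquad\text{for all }u\in\operatorname{ri}R. \tag{3}$$

A compact convex set $K$ is *certified* if it lies in a barrier $R$ for which one of the following holds.

- **(M)** $K$ meets both $\operatorname{ri}R$ and $\operatorname{rbd}R$.
- **(E)** $K\subset\operatorname{ri}R$, and some entropy on $R$ is not affine on $K$.

The map $h$ is *certified* if every compact convex set with more than one point is certified.

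**Remark 1.** If $h$ acts coordinatewise, the smallest box containing $K$ gives (M). If $h=\nabla\psi^*\circ\nabla\phi$ is a composition of two gradients of strictly convex functions, with $\psi^*$ the conjugate of $\psi$, then $R=\mathbb R^p$ gives (E). This includes radial maps, which are themselves gradients.

## 4. Duality-based Proof of Convergence and of Its Converse

Assumption 3 is in force throughout. We begin with three facts from convex analysis.

**Lemma 1** ([19, Theorems 24.8, 10.9 and 11.6]).

(a) Suppose a set of pairs $(v,\xi)$ satisfies $\sum_a\xi_a\cdot(v_{a+1}-v_a)\le0$ around every finite cycle. Then it lies in the graph of the subdifferential of a proper convex function.

(b) A pointwise bounded sequence of finite convex functions on a relatively open convex set has a locally uniformly convergent subsequence.

(c) A nonempty convex subset of a convex set $R$ that misses $\operatorname{ri}R$ lies in a supporting hyperplane that does not contain $R$.

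We also use the following chain rule. If $z(t)$ and $\phi(z(t))$ are differentiable at $t$, then $\frac d{dt}\phi(z)=\xi\cdot\dot z$ for *every* $\xi\in\partial\phi(z(t))$. This follows by applying the subgradient inequality on both sides of $t$.

An *ancient solution* is a bounded free solution on $(-\infty,0]$ with a relaxed signal. Such solutions arise from the following *limit principle*. Fix $\Gamma$, and let $x^k$ be uniformly bounded solutions of (2) on $[-T_k,0]$ with $T_k\to\infty$. Suppose their link maps converge to $h$ locally uniformly and their disturbances converge to zero uniformly. Then a subsequence converges locally uniformly to an ancient solution for $h$. This follows from the Arzelà–Ascoli theorem and the weak-$*$ compactness of relaxed signals.

**Lemma 2.** Let $R$ be a barrier.

(a) For $v\in R$, every solution of $\dot z=h(v)-h(z)$ starting in $R$ stays in $R$, and $|z-v|$ decreases to zero.

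(b) If $\nu$ is an outer normal at $u\in R$, and $v\in R$ has $\nu\cdot v<\nu\cdot u$, then $\nu\cdot(h(v)-h(u))<0$.

*Proof.* (a) Let $\pi$ be the projection onto $R$. The vector $\nu=z-\pi z$ is an outer normal at $\pi z$, so
$$\tfrac12\tfrac d{dt}|\nu|^2=\nu\cdot(h(v)-h(z))\le\nu\cdot(h(\pi z)-h(z))\le\bar\kappa|\nu|^2 .$$
Thus $\nu\equiv0$. Strong monotonicity gives the convergence.

(b) Suppose instead that $\nu\cdot h(v)=\nu\cdot h(u)$, and start the flow of (a) at $u$. Then $\nu\cdot\dot z=\nu\cdot(h(u)-h(z))\ge0$. Hence $\nu\cdot v\ge\nu\cdot u$, a contradiction. ∎

Let $\mathcal A=\mathcal A(\Gamma,m,B)$ be the set of endpoints $x(0)$ of ancient solutions with mean $m$ and $\sup|x^\perp|\le B$. It is compact by the limit principle. Each of these solutions lies in $\mathcal A$ at all times.

**Lemma 3.** The convex hull $K$ of all node positions of states in $\mathcal A$ is not certified.

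*Proof.* Suppose first that (M) holds. Since $\operatorname{ri}R$ is convex, one of these ancient solutions ends with a node at some $u\in\operatorname{rbd}R$. Choose an outer normal $\nu$ at $u$ that is not constant on $R$. Put $\sigma=\nu\cdot u$ and $I=\{i:\nu\cdot x_i(0)=\sigma\}$.

For $i\in I$, the number $\nu\cdot(h(x_j(0))-h(x_i(0)))$ is nonpositive for all $j$. By Lemma 2(b) it is negative for $j\notin I$. If $I$ omits a node, then $\sum_{i\in I,j\notin I}w_{ij}$ has a positive lower bound on $\operatorname{conv}\Gamma$. So $\sum_{i\in I}\nu\cdot x_i(t)$ is strictly decreasing near $t=0$, and it exceeds $|I|\sigma$ for small $t<0$. This is impossible, because all $x_i(t)$ lie in $R$.

Therefore $I$ contains every node and $\nu\cdot m=\sigma$. Every state in $\mathcal A$ has mean $m$ and nodes in $R$, so $K$ lies in the hyperplane $\{z:\nu\cdot z=\sigma\}$. This hyperplane misses $\operatorname{ri}R$, which contradicts (M).

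Suppose next that (E) holds. Take a solution whose endpoint maximizes $\phi[\cdot]$ over $\mathcal A$. The function $\phi$ is Lipschitz on $K$. For almost every $t$ and all choices of $\xi_i\in\partial\phi(x_i)$, balance gives
$$\frac d{dt}\phi[x]=-\sum_{i,j}w_{ij}\Big(\psi(h(x_j))-\psi(h(x_i))-\xi_i\cdot\big(h(x_j)-h(x_i)\big)\Big). \tag{4}$$
Each bracket is nonnegative by (3). Maximality at $t=0$ then forces $\phi[x(t)]$ to be constant.

Fix a time at which (4) holds. If $w_{ij}>0$, the bracket vanishes, so $\xi_i\in\partial\psi(h(x_j))$. Monotonicity of $\partial\psi$ gives
$$(\xi-\xi_i)\cdot(h(x_j)-h(z))\le0\qquad\text{for }z\in\operatorname{ri}R,\ \xi\in\partial\phi(z).$$
Run the flow of Lemma 2(a) with $v=x_j$, from any point of $R$ near $x_j$. It stays in $\operatorname{ri}R$, and $\phi(z)-\xi_i\cdot z$ does not increase along it. So $x_j$ is a local, hence global, minimizer of this convex function, which means $\xi_i\in\partial\phi(x_j)$.

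Since $\xi_i$ was arbitrary, strong connectivity gives all nodes a common subgradient. Thus $\phi$ is affine on their convex hull, and $\max_{\mathcal A}\phi[\cdot]=n\phi(m)$. Let $\phi_0$ be an affine function supporting $\phi$ at $m$. Then $\phi-\phi_0\ge0$ sums to at most zero over every state in $\mathcal A$. It therefore vanishes at all node positions, and by convexity on $K$. This contradicts (E). ∎

For the converse we need to steer the nodes. A *schedule* is a finite sequence of balanced nonnegative matrices, not necessarily connected, each applied for a positive time. Its free flow $\Phi$ is continuous and injective and preserves the mean. A *move* is a pair $(X,Y)$ with $Y=\Phi(X)$, on any number of nodes.

Moves can be concatenated, or run side by side on disjoint sets of nodes. The complete graph with unit weights on $q$ nodes gives $\frac d{dt}|x^\perp|^2\le-2\kappa q|x^\perp|^2$. So any group of nodes can be *averaged* to any accuracy, uniformly on bounded sets.

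Let $\Pi(Y)$ be the convex hull of the states obtained by permuting the nodes of $Y$. The next lemma produces a move whose outcome is strictly more spread out than its start.

**Lemma 4.** Let $K$ be an uncertified compact convex set with more than one point. There is a closed convex set $R\supseteq K$ that no move leaves, and a move $(X,Y)$ in $\operatorname{ri}R$, such that:

- the nodes of $X$ affinely span $E=\operatorname{aff}R$;
- $X$ is an interior point of $\Pi(Y)$ relative to $E^n_m$, where $m=\bar X$.

*Proof. Step 1: the reachable set.* Let $R$ be the closure of the set of node positions reached by moves that start with all nodes in $K$. Running moves side by side, we can bring tagged nodes arbitrarily near any finite list of points of $R$. By continuity, no move leaves $R$. Averaging two nodes shows that $R$ contains midpoints, so it is convex. The initial velocity of a two-node move shows that $R$ is a barrier.

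Put $\Omega=\operatorname{ri}R$. If $K$ missed $\Omega$, it would lie in a hyperplane as in Lemma 1(c). Conservation of the mean would confine all reachable positions to that hyperplane, which is absurd. Since (M) fails, we get $K\subset\Omega$. Each flow map sends $\Omega^n$ continuously and injectively into $R^n$. By invariance of domain, it sends $\Omega^n$ into $\Omega^n$.

*Step 2: finitely many moves exclude an entropy.* Choose a finite set $S_0\subset\Omega$ that spans $E$ and has $K\subseteq\operatorname{conv}S_0$. Let $c$ be its centroid, and put
$$U(\phi)=\sum_{s\in S_0}(\phi(s)-\phi(c)).$$
List countably many moves $(X^j,Y^j)$ in $\Omega$ that are dense, for each number of nodes, among all moves in $\Omega$. Include a dense subset of the moves that start in $K$. Put $\Delta_j(\phi)=\phi[Y^j]-\phi[X^j]$.

Both $U$ and $\Delta_j$ vanish on affine functions. So any convex $\phi:E\to\mathbb R$ can be *normalized* to satisfy $\phi\ge0=\phi(c)$, and then $\max_K\phi\le U(\phi)$.

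By density, any compact subset of $\Omega$ lies in the interior, relative to $E$, of the convex hull $Q$ of the end positions of finitely many listed moves that start in $K$. Let $J$ index these moves and let $n_J$ be their total number of nodes. For normalized $\phi$,
$$\max_Q\phi\le\sum_{j\in J}\phi[Y^j]\le\sum_{j\in J}\Delta_j(\phi)+n_JU(\phi). \tag{5}$$

We claim that, for some $k$, every convex $\phi:E\to\mathbb R$ with $\Delta_1(\phi),\dots,\Delta_k(\phi)\le0$ has $U(\phi)\le0$.

Suppose not, and take normalized counterexamples $\phi_k$ with $U(\phi_k)=1$. By (5) and Lemma 1(b), a subsequence converges on $\Omega$ to a convex $\phi$ with $U(\phi)=1$. By density, $\phi[Y]\le\phi[X]$ for every move in $\Omega$.

Run the directed cycle $\dot z_a=h(z_{a+1})-h(z_a)$ from points $u_a\in\Omega$. For $\xi_a\in\partial\phi(u_a)$,
$$0\ge\phi[z(t)]-\phi[u]\ge\sum_a\xi_a\cdot(z_a(t)-u_a).$$
Dividing by $t$ and letting $t\downarrow0$ gives $\sum_a\xi_a\cdot(h(u_{a+1})-h(u_a))\le0$. By Lemma 1(a), $\phi$ is an entropy.

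Since (E) fails, $\phi$ is affine on $K$. Subtract an affine function supporting $\phi$ at a point of $\operatorname{ri}K$. The result is nonnegative and vanishes on $K$. It therefore vanishes at all reachable positions, and hence on $\Omega$. This contradicts $U(\phi)=1$ and proves the claim.

*Step 3: one combined move.* Let $S$ be the finite set of points occurring in $U,\Delta_1,\dots,\Delta_k$. The restrictions of convex functions to $S$ form a polyhedral cone. Indeed, they are the projection of the solutions of $\phi_{s'}\ge\phi_s+g_s\cdot(s'-s)$ for $s,s'\in S$. By Farkas' lemma there are $\alpha_j\ge0$ with $\sum_{j\le k}\alpha_j\Delta_j\ge U$ on convex functions.

Choose $J$ and $Q$ as in Step 2, with $S$ in the interior of $Q$. For normalized $\phi$, (5) gives
$$n_J\sum_{j\le k}\alpha_j\Delta_j(\phi)+\sum_{j\in J}\Delta_j(\phi)\ge\max_Q\phi .$$
For $j\le k$, $|\Delta_j(\phi)|$ is at most a constant times $\max_Q\phi$. So we may take the $\alpha_j$ rational if we halve the right side.

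Clear denominators and run the resulting numbers of copies of the moves side by side. Add an idle node at each point of $S_0$. This gives a move $(X,Y)$ whose starting positions span $E$ and lie in the interior of $Q$, and
$$\text{every convex }\phi:E\to\mathbb R\text{ with }\phi[Y]\le\phi[X]\text{ is affine on }Q. \tag{6}$$

*Step 4: interiority.* Suppose $X$ is not interior to $\Pi(Y)$. Separation gives vectors $g_a$ parallel to $E$, not all equal, with
$$\max_\sigma\sum_ag_a\cdot Y_{\sigma(a)}\le\sum_ag_a\cdot X_a,$$
where $\sigma$ ranges over permutations. By duality for the assignment problem, the left side equals $\sum_a\beta_a+\sum_b\beta'_b$ for some numbers with $\beta_a+\beta'_b\ge g_a\cdot Y_b$.

Put $\phi(z)=\max_a(g_a\cdot z-\beta_a)$. Then $\phi(Y_b)\le\beta'_b$, so
$$\phi[Y]\le\sum_a(g_a\cdot X_a-\beta_a)\le\phi[X]. \tag{7}$$
By (6), $\phi$ agrees on $Q$ with an affine function $\phi_0$, and convexity gives $\phi\ge\phi_0$ on $E$. Hence $\phi[Y]\ge\phi_0[Y]=\phi_0[X]=\phi[X]$.

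So equality holds in (7), and each $g_a$ is a subgradient of $\phi$ at $X_a$. These points are interior to $Q$, so every $g_a$ equals the slope of $\phi_0$. This is a contradiction. ∎

A *trap* consists of a network on $N$ nodes, an affine subspace $E$ of positive dimension, a nonempty compact set $\mathcal T\subset E^N_m$, a margin $\omega>0$, and finitely many schedules with matrices in the network. We require two properties.

- The nodes of each state in $\mathcal T$ span $E$.
- Each $z\in\mathcal T$ is assigned one of the schedules, which sends $z$ to a point of $E^N_m$ whose closed $\omega$-neighborhood in $E^N_m$ lies in $\mathcal T$.

**Lemma 5.** Under the hypothesis of Lemma 4, there is a trap whose subspace contains $K$.

*Proof.* Let $Y=\Phi(X)$ be the $n$-node move of Lemma 4. Choose $\delta>0$ so small that the closed $\delta$-balls in $E$ about the $X_a$ have three properties.

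- They lie in $R$.
- Any choice of one point from each ball spans $E$.
- If $Y'$ has mean $m$ and is a convex combination of images under $\Phi$ of such choices, then $X\in\Pi(Y')$.

The last property holds for small $\delta$ because $Y'$ is then close to $Y$ and $X$ is interior to $\Pi(Y)$.

Let $N=qn$. Let $\mathcal T$ consist of the states in $E^N_m$ whose nodes can be labelled $(a,s)$, with $a\le n$ and $s\le q$, so that $|x_{a,s}-X_a|\le\delta$. From such a state, proceed as follows.

1. Apply $\Phi$ to each of the $q$ copies.
2. For each $a$, average the $q$ nodes $(a,s)$. If averaging were exact, all copies would now equal one state $Y'$. By the choice of $\delta$, we would have $X_a=\sum_\sigma\theta_\sigma Y'_{\sigma(a)}$ for a probability vector $\theta$.
3. Choose permutations $\sigma_1,\dots,\sigma_q$ in which each $\sigma$ has frequency within $1/q$ of $\theta_\sigma$. For each $a$, average the $q$ nodes $(\sigma_s(a),s)$.

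The groups in stage 3 partition the nodes. With exact averaging, group $a$ would end within $n!\max_b|Y'_b|/q$ of $X_a$. Fix $q$ so that this is at most $\delta/4$ throughout $\mathcal T$. Then fix an averaging time long enough to add an error of at most $\delta/4$.

Only finitely many schedules occur. Add a small constant to all their off-diagonal weights, at a further cost of at most $\delta/4$. Rescale time so that the row sums are at most one. The matrices now form a network. The flow preserves $R^N$ and the mean, so we obtain a trap with $\omega=\delta/4$. ∎

**Theorem 1.** The following are equivalent.

1. The map $h$ is certified.
2. On every network, every ancient solution has $x^\perp\equiv0$.
3. On every network and for every switching signal, every bounded free solution has $x^\perp\to0$.

*Proof.* Lemma 3 shows that 1 implies 2. The limit principle, applied to time shifts of a bounded solution, shows that 2 implies 3. If 1 fails, take the trap of Lemma 5 and apply the assigned schedules one after another. The solution is bounded and returns forever to $\mathcal T$, a compact set with no consensus state. So 3 fails. ∎

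A trap may lie in a proper subspace, and a disturbance can push the state out of it. The next proof overcomes this by choosing the subspace as large as possible.

**Theorem 2.** Suppose $h$ is not certified. Then there are a network, a state $x^0$, numbers $\varepsilon,B>0$ and a feedback switching rule with positive dwell time that have the following property. Let $x$ solve (2) from $x^0$ under this rule. Suppose that $\bar d=0$ and $|d|\le\varepsilon$ until $|x^\perp|$ first reaches $B$. Then $|x^\perp|$ never reaches $B$, and $x^\perp\not\to0$.

*Proof.* Among all traps, take one with $\dim E$ maximal. Let $B-1$ bound $|x^\perp|$ along the assigned free trajectories from $\mathcal T$, and put $\mathcal A=\mathcal A(\Gamma,m,B)$. Iterating the trap and applying the limit principle gives a state $x^0\in\mathcal A\cap\mathcal T$.

Let $K$ be the convex hull of the node positions in $\mathcal A$. The nodes of $x^0$ span $E$, so $\operatorname{aff}K\supseteq E$. By Lemmas 3 and 5, some trap has a subspace containing $K$. By maximality that subspace is $E$. Therefore
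$$\mathcal A\subset E^N_m. \tag{8}$$

Let $P$ be the orthogonal projection onto $E^N_m$. The rule is to start the schedule assigned to $Px$, at time zero and whenever the previous schedule ends.

By Gronwall's inequality there is $\delta>0$ with the following property. If a schedule starts with $Px\in\mathcal T$ and $|x-Px|\le\delta$, and if $|d|\le\delta$, then the solution stays within $\min\{\omega,\frac12\}$ of the free trajectory from $Px$. In particular $|x^\perp|<B$ throughout the schedule, and $Px\in\mathcal T$ at its end.

Next, there is $\varepsilon\in(0,\delta]$ such that every solution from $x^0$ with $\bar d=0$, $|d|\le\varepsilon$ and $|x^\perp|\le B$ on $[0,t]$ has $\operatorname{dist}(x(t),\mathcal A)\le\delta$. Otherwise, take counterexamples with $\varepsilon\to0$. Extend each backward by an ancient solution witnessing $x^0\in\mathcal A$, and shift its final time to zero. The limit principle gives an ancient solution with mean $m$ and bound $B$ that ends outside $\mathcal A$. This contradicts the definition of $\mathcal A$.

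By (8), this bound on the distance gives $|x-Px|\le\delta$. Induction over the schedules now shows that the rule runs forever with $|x^\perp|<B$. Whenever a schedule ends,
$$|x^\perp|\ge|(Px)^\perp|\ge\min_{z\in\mathcal T}|z^\perp|>0. \qquad ∎$$

**Theorem 3 (main result).** A map satisfying Assumption 3 is exact if and only if it is certified.

In that case $\bar\eta$ can be chosen to depend only on $\Gamma,p,\kappa,\bar\kappa,\ell$. For $0<\eta<\bar\eta$, all relaxed signals and all $x(0)$,
$$\int_0^\infty\big(|x^\perp|^2+|y|^2+|\nabla F(\bar x)|^2\big)\,dt<\infty .$$
If moreover $|\nabla F|^2\ge2\mu(F-F^*)$ with $\mu>0$, then all $x_i$ converge exponentially to a common minimizer.

*Proof.* With zero costs, $y\equiv0$ and (1) is the free flow. So exactness implies statement 3 of Theorem 1, and $h$ is certified. We prove the converse in three steps. Adding a constant to $h$ changes nothing, so assume $h(0)=0$.

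*Step 1: certified maps form a compact set.* Let $\mathcal H$ be the set of certified maps with $h(0)=0$ and the given $\kappa,\bar\kappa$. Suppose $h_k\in\mathcal H$ converge locally uniformly to $h$. A free solution for $h_k$ solves (2) for $h$ with $d=\mathcal L_t(h-h_k)(x)$. This disturbance has mean zero, and on bounded sets it tends to zero uniformly. If $h$ were not certified, Theorem 2 would contradict Theorem 1 for $h_k$ when $k$ is large. So $\mathcal H$ is closed, and it is compact by the Arzelà–Ascoli theorem.

By statement 2 of Theorem 1, $\mathcal H$ is also invariant under the rescalings $h\mapsto(h(m+s\,\cdot)-h(m))/s$ with $s>0$.

*Step 2: consensus is uniformly exponential.* There is $T$ such that every free solution, for every $h\in\mathcal H$, satisfies
$$|x^\perp(t)|\le\tfrac12\max_{[t-T,t]}|x^\perp| .$$
Otherwise take counterexamples with $T\to\infty$, and rescale them to have mean zero and final disagreement one. They are then bounded by $2$. Step 1 and the limit principle give an ancient solution with $|x^\perp(0)|=1$ for a map in $\mathcal H$. This contradicts Theorem 1.

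It follows that the maximum of $|x^\perp|$ at least halves from one interval of length $T$ to the next. On the first interval it is at most $e^{2\bar\kappa T}|x^\perp(0)|$. So there is $\tau$ such that every free solution contracts its disagreement by a factor $4$ in time $\tau$. By Gronwall's inequality, every solution of (2) satisfies
$$|x^\perp(s+\tau)|\le\tfrac14|x^\perp(s)|+e^{2\bar\kappa\tau}\int_s^{s+\tau}|d| .$$
For $0\le\beta\le(\ln2)/\tau$, let $\|u\|^2=\int_0^te^{2\beta s}|u(s)|^2ds$. Taking this norm and using Young's convolution inequality gives
$$\|x^\perp\|\le c+G\|d\|,\qquad G=4\tau e^{2\bar\kappa\tau}. \tag{9}$$
Here and below, $c$ denotes finite constants that may depend on the solution but not on $t$.

*Step 3: small gain.* We close the loop as in [3]. Take $\mu=0$ if no Polyak–Łojasiewicz inequality is assumed, and put $\beta=\min\{\eta\mu/2,(\ln2)/\tau\}$. We have $\dot{\bar x}=-\eta\bar y$ and $\sqrt n\,|\bar y-\nabla F(\bar x)|\le\ell|x^\perp|$. Hence
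$$\frac d{dt}F(\bar x)=-\frac\eta2\Big(|\nabla F|^2+|\bar y|^2-|\bar y-\nabla F|^2\Big)\le-2\beta(F-F^*)-\frac\eta2|\bar y|^2+\frac{\eta\ell^2}{2n}|x^\perp|^2 .$$
Multiplying by $e^{2\beta t}$ and integrating gives $\sqrt n\,\|\bar y\|\le c+\ell\|x^\perp\|$.

Apply (9) to both equations in (1), using $|\dot x|\le2\bar\kappa|x^\perp|+\eta|y|$:
$$\|x^\perp\|\le c+G\eta\|y\|,\qquad \|y^\perp\|\le c+G\ell\big(2\bar\kappa\|x^\perp\|+\eta\|y\|\big).$$
Since $\|y\|\le\|y^\perp\|+\sqrt n\,\|\bar y\|$, we obtain
$$\|y\|\le c+\frac{\eta}{\bar\eta}\|y\|,\qquad \bar\eta=\frac1{2\ell G(\bar\kappa G+1)}. \tag{10}$$
For $\eta<\bar\eta$, the functions $e^{\beta t}y$ and $e^{\beta t}x^\perp$ are therefore square integrable. By (1) their derivatives are too, so both functions tend to zero. The bound on $|\bar y-\nabla F(\bar x)|$ gives the same two conclusions for $e^{\beta t}\nabla F(\bar x)$. If $\mu>0$, then $\dot{\bar x}$ decays exponentially, and the limit of $\bar x$ is a minimizer. ∎

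**Remark 2.** A well-conditioned entropy gives an explicit step size with no direct dependence on $n$. Let $\nabla\phi=\nabla\psi\circ h$, where $\phi$ and $\psi$ are convex with $b$-Lipschitz gradients and $\phi$ is $a$-strongly convex. Let $\gamma>0$ satisfy $\frac12\sum_{i,j}w_{ij}|x_i-x_j|^2\ge\gamma|x^\perp|^2$ on $\Gamma$.

Each bracket in (4) is then at least $\frac{a^2}{2b}|x_i-x_j|^2$. Along (2), the function $V=\phi[x]-n\phi(\bar x)\ge0$ satisfies
$$\dot V\le-\frac{a^2\gamma}b|x^\perp|^2+b|x^\perp||d| .$$
So (9) holds with $\beta=0$ and $G=b^2/(a^2\gamma)$, and (10) gives the step size.

## 5. Illustrative Examples

### 5.1 Generic Failure in Dimension Three and Higher

**Lemma 6.** Let $p\ge3$, and let $h$ be smooth near $u_0$. Suppose $Dh(u_0)$ has real eigenvalues $\lambda_1<\dots<\lambda_p$, with right eigenvectors $r_i$ and dual left eigenvectors $l_i$. Put $c^i_{jk}=l_i\cdot D^2h(r_j,r_k)$. Suppose that at $u_0$,
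$$c^i_{jk}>0,\qquad c^j_{ik}<0,\qquad c^k_{ij}>0\qquad\text{whenever }i<j<k .$$
Then $h$ is not exact.

*Proof.* The hypotheses persist on an open ball $O$ about $u_0$, with smooth eigenvalues and eigenvectors. We show that a closed ball $K\subset O$ is not certified. Let $R\supseteq K$ be a barrier, necessarily of full dimension.

Suppose the boundary of $R$ meets $O$. At almost every boundary point the unit normal $\nu$ is unique, and it is continuous on the set of such points [19, Theorem 25.5]. At such a point the barrier inequality gives $\nu\cdot Dh\,v\le0$ whenever $\nu\cdot v\le0$. So $\nu$ is a left eigenvector.

Near one such point, $\nu$ is therefore parallel almost everywhere to one fixed $l_k$. Write the boundary there as a Lipschitz graph. Its slope is almost everywhere a smooth function of position, so the graph is smooth.

For distinct $i,j\ne k$, the fields $r_i$ and $r_j$ are tangent to the graph. Hence their Lie bracket satisfies $l_k\cdot[r_i,r_j]=0$. But differentiating the eigenvector equations gives
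$$l_k\cdot[r_i,r_j]=c^k_{ij}\Big(\frac1{\lambda_j-\lambda_k}-\frac1{\lambda_i-\lambda_k}\Big)\ne0 .$$
So (M) fails, and $O$ lies in the interior of $R$.

Now let $\phi$ be an entropy on $R$. Its distributional Hessian $M$ is a positive semidefinite matrix measure. The function $\psi$ is finite on the open set $h(O)$, so it is locally Lipschitz there. By (3), $\nabla(\psi\circ h)=Dh^\top\nabla\phi$ almost everywhere in $O$. Taking the curl gives, for all vectors $v$ and $w$,
$$M(v,Dh\,w)=M(w,Dh\,v). \tag{11}$$
Hence $M=\sum_i\mu_i\,l_il_i^\top$ with measures $\mu_i\ge0$.

Differentiate (11) in the sense of distributions and contract with $r_i,r_j,r_k$. With $\Theta=D^3\phi(r_i,r_j,r_k)$, this gives
$$c^i_{jk}\mu_i-\lambda_i\Theta=c^j_{ik}\mu_j-\lambda_j\Theta=c^k_{ij}\mu_k-\lambda_k\Theta .$$
Eliminating $\Theta$ yields the algebraic constraint on entropies known from [14], [15]:
$$(\lambda_k-\lambda_j)c^i_{jk}\,\mu_i+(\lambda_i-\lambda_k)c^j_{ik}\,\mu_j+(\lambda_j-\lambda_i)c^k_{ij}\,\mu_k=0 .$$
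For $i<j<k$ all three coefficients are positive. So $M=0$ on $O$, and (E) fails as well. ∎

**Theorem 4.** For $p\ge3$, the maps that are not exact form an open and dense subset of the $C^1$ maps satisfying Assumption 3, in the uniform $C^1$ topology.

*Proof.* Openness follows from Theorem 2, as in Step 1 of the proof of Theorem 3.

For density, let $h$ be exact and put $A=Dh(0)$. The map $u\mapsto Au$ is a limit of rescalings of $h$, so it is exact by that same step. If $A$ had a non-real eigenvalue $\lambda$, then for large $n$ one of the modes $\lambda(e^{\pm2\pi\mathrm i/n}-1)$ of the directed $n$-cycle would grow. So $A$ has real spectrum. By Schur's triangular form, it can be approximated by a matrix $A'$ with distinct real eigenvalues.

Choose a homogeneous quadratic map $g$ whose second derivative has the signs of Lemma 6 in the eigenbasis of $A'$. Let $\chi$ be a smooth compactly supported function equal to one near zero, and put
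$$\tilde h(u)=h(u)+\chi(u/s)\big(h(0)+A'u+g(u)-h(u)\big).$$
The $C^1$ distance from $\tilde h$ to $h$ is $O(\|A'-A\|)+o(1)$ as $s\to0$. When it is small, $\tilde h$ satisfies Assumption 3, and Lemma 6 applies at zero. ∎

### 5.2 A Nearly Ideal Link that Fails on a Quadratic Problem

Let $p=3$, $0<\rho<1$ and $0<\epsilon\le\rho/20$. Put $\Lambda=\operatorname{diag}(1-\frac\rho2,\,1,\,1+\frac\rho2)$ and $(s_1,s_2,s_3)=(1,-1,1)$, and define
$$h_k(u)=\Lambda_{kk}u_k+\epsilon s_k\sin(u_k/2)\prod_{j\ne k}\sin u_j .$$
This map is odd, and it satisfies $1-\rho\le h_k(u)/u_k\le1+\rho$ and $\|Dh-I\|\le\rho$.

By Gershgorin's theorem, every $Dh(u)$ has distinct positive eigenvalues. Every linearization of $h$ is therefore exact, with the entropy $v\mapsto\frac12\sum_i(l_i\cdot v)^2$. But at $u_0=(\pi,\pi,\pi)$ we have $Dh=\Lambda$ and $c^k_{ij}=\epsilon s_k$ for distinct $i,j,k$. By Lemma 6, $h$ itself is not exact.

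The failure occurs even for identical strongly convex costs. Take the network, rule and state $x^0$ of Theorem 2. Let $m=\bar x^0$ and $f_i(u)=\frac12|u-m|^2$. Under either our initialization or $y(0)=0$, we have $\bar x\equiv m$ and $\bar y\equiv0$. Moreover,
$$\dot y=-\mathcal L_t\Lambda y-\eta y-\mathcal L_t(h-\Lambda)(y)-\mathcal L_th(x).$$
While $|x^\perp|\le B$, the last two terms are bounded independently of $\eta$. Also $y\cdot\mathcal L_t\Lambda y\ge\frac\gamma2|y|^2$, with $\gamma$ as in Remark 2. So $|y|\le C$ for a constant $C$ independent of $\eta$.

Theorem 2 now applies with $d=-\eta y$. For *every* $\eta\in(0,\varepsilon/C]$, some switching signal keeps NP-GT from reaching consensus. For vector-valued links, the hypotheses of [1] are thus insufficient, however narrow the sector.

### 5.3 Both Certificates Are Needed

*An entropy without a maximum principle.* For small $\epsilon>0$, the map
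$$h(u)=\Lambda u+\epsilon\nabla(\sin u_1\sin u_2\sin u_3)$$
is the gradient of a strongly convex function, so it is exact. At zero, $c^k_{ij}=\epsilon\ne0$ for distinct $i,j,k$. The first half of the proof of Lemma 6 shows that (M) fails for small balls about zero.

*A maximum principle without an entropy.* In the plane, use polar coordinates with unit vectors $e_r,e_\theta$. Let $\chi$ be smooth and compactly supported in $(0,\infty)$, with $\chi(r)=r^{-3}$ on $[1,2]$. Put
$$H=r+\epsilon\chi(r)\cos2\theta,\qquad h=He_r+H_\theta e_\theta .$$
For small $\epsilon>0$, Assumption 3 holds, $H_r>0$, and $\partial_\theta h=(H+H_{\theta\theta})e_\theta$ is a positive multiple of $e_\theta$. Hence, for $s\le r$ and all $\theta'$,
$$e_r(\theta)\cdot h(s,\theta')\le H(s,\theta)\le H(r,\theta).$$
So every disc centered at zero is a barrier. The smallest one containing $K$ gives (M), and $h$ is exact.

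In the region $1<r<2$, $0<\theta<\pi/2$, we have $Dh=H_rI+H_{r\theta}\,e_\theta e_r^\top$ with $H_{r\theta}\ne0$. For any entropy, (11) forces $M(e_\theta,e_\theta)=0$ there, and so $Me_\theta=0$. Locally $\nabla\phi$ is then a function $v(r)$, and $v'(r)\cdot e_\theta=0$ for an interval of angles. Thus $v'=0$, and (E) fails for every ball in this region.

## 6. Conclusions

### 6.1 Concluding Remarks

A strongly monotone Lipschitz link permits exact non-convex optimization over all switching balanced digraphs precisely when entropies and maximum principles certify it. There is no intermediate behavior. Either consensus is globally exponential on every network and NP-GT converges, or some network sustains a robust oscillation. In dimension three and higher the second case is generic, and the stability of all linearizations does not exclude it.

### 6.2 Future Directions

Outside the setting of Remark 2, our step size comes from compactness and is not explicit. The same is true of the size of the oscillating network. Bounding that size in terms of the distortion would tell a designer how large a network a given link can support. Other open cases are discrete time, links whose maps differ from one another, and whether a fixed digraph always suffices to expose an uncertified map.

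## References

[1] M. Doostmohammadian, Z. R. Gabidullina, H. R. Rabiee, "Nonlinear perturbation-based non-convex optimization over time-varying networks," arXiv:2408.02269, 2024.

[2] P. Di Lorenzo, G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[3] A. Nedić, A. Olshevsky, W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[4] R. Olfati-Saber, R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, 2004.

[5] N. Chopra, M. W. Spong, "Passivity-based control of multi-agent systems," in *Advances in Robot Control*, Springer, 2006.

[6] F.-Y. Yue, D. Zelazo, "A passivity analysis for nonlinear consensus on balanced digraphs," arXiv:2411.05933, 2024.

[7] H. Mangesius, J.-C. Delvenne, "On Lyapunov functions and gradient flow structures in linear consensus systems," arXiv:1412.6794, 2014.

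[8] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, 2005.

[9] Z. Lin, B. Francis, M. Maggiore, "State agreement for continuous-time coupled nonlinear systems," *SIAM J. Control Optim.*, 2007.

[10] J. Wei, X. Yi, H. Sandberg, K. H. Johansson, "Nonlinear consensus protocols with applications to quantized systems," arXiv:1704.03054, 2017.

[11] M. Sharf, D. Zelazo, "Analysis and synthesis of MIMO multi-agent systems using network optimization," *IEEE Trans. Autom. Control*, 2019.

[12] S. K. Godunov, "An interesting class of quasilinear systems," *Dokl. Akad. Nauk SSSR*, 1961.

[13] K. N. Chueh, C. C. Conley, J. A. Smoller, "Positively invariant regions for systems of nonlinear diffusion equations," *Indiana Univ. Math. J.*, 1977.

[14] J. G. Conlon, T.-P. Liu, "Admissibility criteria for hyperbolic conservation laws," *Indiana Univ. Math. J.*, 1981.

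[15] H. K. Jenssen, I. A. Kogan, "Extensions for systems of conservation laws," arXiv:1103.5250, 2011.

[16] M. Feinberg, R. Lavine, "Thermodynamics based on the Hahn–Banach theorem: the Clausius inequality," *Arch. Ration. Mech. Anal.*, 1983.

[17] E. H. Lieb, J. Yngvason, "The physics and mathematics of the second law of thermodynamics," *Phys. Rep.*, 1999.

[18] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[19] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
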